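\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\A}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cO}{\mathcal O}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\eps}{\varepsilon}
\newcommand{\br}[1]{\langle #1\rangle}
\newcommand{\Hp}{\ensuremath{(\mathrm H_p)}}
\DeclareMathOperator{\tr}{tr}

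\begin{document}
\title{\bf Convergence Rate versus Noise in Sensor Dynamics Compensation for Abstract Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how fast a regular linear plant can be observed through a regular linear sensor when measurement noise in $\ell^p(L^2)$, $1\le p\le2$, must have a bounded effect. We assume that the cascade has a full-order observer which is stable and tolerates such noise, whether or not it converges. This holds under the hypotheses of the exponential observer theorem of Feng, Wu and Guo. It also holds whenever the plant semigroup is bounded and the sensor is exponentially detectable. A recovery time is attached to each frequency band. These times bound from below the error of every stable, noise-tolerant Luenberger observer. When they are finite, a single observer with an additional state attains every polynomial or logarithmic rate attainable in this class, and converges exponentially if any member of the class does. For a skew-adjoint plant with an exponentially detectable sensor, the additional state is unnecessary. As an application, let the plant be exponentially detectable, with a bounded semigroup and unbounded imaginary spectrum, and let the sensor be a stable scalar filter with gain of order $(1+|\lambda|)^{-m}$. Then the optimal rate is $t^{-1/(pm)}$, even among nonlinear and time-varying estimators.
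\end{abstract}

\section{Introduction}

A measuring device has dynamics of its own, and an observer sees the plant only through them. For finite-dimensional plants, delays and sensors of heat or wave type have been compensated by backstepping \cite{Krs} and by Sylvester equations \cite{Nat}. Feng, Wu and Guo \cite{FWG} allow both components to be infinite-dimensional. They consider
\begin{equation}\label{sys}
\left\{\begin{array}{l}
\dot x_1(t)=A_1x_1(t)+B_1C_2x_2(t),\\[1mm]
\dot x_2(t)=A_2x_2(t)+B_2u(t),\\[1mm]
y(t)=C_1x_1(t),
\end{array}\right.
\end{equation}
where the sensor $(A_1,B_1,C_1)$ and the plant $(A_2,B_2,C_2)$ are regular linear systems on Hilbert spaces $X_1$ and $X_2$. We keep this setting throughout. Their main result \cite[Theorem 6.1]{FWG} gives an exponentially convergent observer under four hypotheses: some $F_0$ detects $(A_1,C_1)$ exponentially; the equation
\begin{equation}\label{syl}
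(\tilde A_1+F_0C_{1\Lambda})S-SA_2=B_1C_2\quad\mbox{on }D(A_2)
\end{equation}
has a bounded solution; some $F_2$ detects $(A_2,C_{1\Lambda}S)$ exponentially; and $(A_2,F_2,C_2)$ is regular.

These hypotheses exclude a common situation. If an undamped wave is measured through a low-pass sensor, its high modes are barely visible and exponential convergence is impossible. Slower convergence has been studied mainly with collocated gains. For the dual problem, with a stable actuator and a skew-adjoint plant, Davron, Lissy and Marx \cite{DLM} prove an abstract strong stability theorem in this way. In output regulation with a diagonal exosystem having a spectral gap, Paunonen \cite{Pau} obtains the rate $(\log t/t)^{1/\alpha}$, $\alpha>2m+1$, when the transfer function is of order $|\lambda|^{-m}$. For contraction semigroups, Chill, Paunonen, Seifert, Stahn and Tomilov \cite{CPSST} use Hautus tests with variable constants \cite{Mil} and the decay theorems of \cite{BT,RSS}. A Hautus constant of order $|\lambda|^{-m}$ then gives the rate $t^{-1/(2m)}$. Other sufficient conditions for polynomial detectability appear in \cite{ABMS}. These results do not determine the best rate over all observers.

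We determine that rate, up to constants, for each noise class $\ell^p(L^2)$ with $1\le p\le2$. The case $p=1$ asks only for stability of the observer, while $p=2$ allows all noise of finite energy. The four hypotheses above are replaced by one weaker assumption \Hp: some full-order observer, not necessarily convergent, is stable and tolerates the noise. If the plant semigroup is bounded, the first of the four hypotheses already implies \Hp. Under \Hp, Theorem \ref{main} and Corollary \ref{cor} characterize exponential convergence and all attainable rates $\varphi$ with $\varphi(2t)\ge c\varphi(t)$. One observer attains all of them. In particular, a Hautus constant of order $|\lambda|^{-m}$ gives the rate $t^{-2/((2+p)m)}$, and this exponent is sharp. It is the collocated exponent for $p=2$, now without contractivity, and it is strictly better for $p<2$. If an exponentially detectable plant with a bounded semigroup is measured through a stable scalar filter of order $m$, the rate improves to $t^{-1/(pm)}$.

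Several tools are borrowed. The notion of observer is Luenberger's \cite{Lue}. Conjugating an error system to a damped copy of the generator is the idea of Fredholm backstepping \cite{CL}. Plancherel estimates for a resolvent and its adjoint are used as in \cite{Gom,BT}, and our averaging of contours is a variant of the Helffer--Sj\"ostrand formula.

Section \ref{mot} treats a single mode, and Section \ref{pre} collects preliminaries. Observers are defined in Section \ref{wp} and recovery times in Section \ref{obs}. Section \ref{des} contains the main theorem. Conservative plants and low-pass sensors are considered in Sections \ref{cons} and \ref{low}, and Section \ref{end} concludes. A kernel estimate is proved in the Appendix.

All Hilbert spaces are complex. The extension of a generator $A$ with values in $[D(A^*)]'$ is denoted by $\tilde A$, and $C_\Lambda x=\lim_{s\to+\infty}Cs(s-A)^{-1}x$. We put $\br\lambda=1+|\lambda|$ and $\mathbb I_j=[j-1,j+1]$ for $j\in\Z$. The constants implicit in $\lesssim$ and $\asymp$ do not depend on frequency, time, or the vectors being estimated.

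\section{Motivation}\label{mot}

Let the plant be the oscillator $\dot x_2=i\lambda x_2$, and let the sensor be stable with gain $g\ne0$ at frequency $\lambda$. After the sensor transient, the measurement is $gx_2+d$, where $d$ is noise. The observer
\[
\dot{\hat x}_2=i\lambda\hat x_2+\frac wg\,(gx_2+d-g\hat x_2)
\]
converges like $e^{-wt}$. Its gain from $d\in L^p$ to the error in $L^\infty$ is comparable to $w^{1/p}/|g|$. A fixed noise gain thus permits $w\asymp|g|^p$. The collocated choice is $w=|g|^2$. Damping of order $|g|$ is familiar from pole placement, and it appears in linear-quadratic control of oscillators in \cite{ZT}.

For a general cascade, nearby modes can cancel in the output, and there may be no spectral decomposition at all. We handle the first difficulty by testing finite families of approximate modes together. We handle the second by a reproducing formula valid for every bounded semigroup.

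\section{Preliminaries on abstract linear systems}\label{pre}

We refer to \cite{TW,Wei} for admissibility and regularity. Put $X=X_1\times X_2$, and let $Y$ be the output space. By \cite[Lemma 4.1]{FWG}, \eqref{sys} is a regular system $(\A,\cB,\cC)$ with
\[
\A x=(\tilde A_1x_1+B_1C_2x_2,\ A_2x_2),\qquad \cC x=C_{1\Lambda}x_1,
\]
where $D(\A)$ consists of the $x\in X_1\times D(A_2)$ with $\A x\in X$.

An operator $F_0$ \emph{detects} $(A_1,C_1)$ \emph{exponentially} if $(A_1,F_0,C_1)$ is regular, $I$ is an admissible feedback for it, and the closed-loop generator $A_0=A_1+F_0C_{1\Lambda}$ is exponentially stable. In that case $(A_0,[B_1\ F_0],C_{1\Lambda})$ is regular \cite{Wei}, and every trajectory of \eqref{sys} satisfies
\begin{equation}\label{inj}
\dot x_1=A_0x_1+B_1C_{2\Lambda}x_2-F_0y.
\end{equation}

Fix $p\in[1,2]$. For a function with values in a Hilbert space, extended by zero to $\R$, put
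\[
\|v\|_{(p)}=\Big(\sum_{k\in\Z}\|v\|_{L^2(k,k+1)}^p\Big)^{1/p}.
\]
This is the norm of $\ell^p(L^2)$. It dominates the $L^2$ norm, and translations and reflections change it by at most a factor $2$. Bessel's inequality on each unit interval gives
\begin{equation}\label{bes}
\sum_{j\in\Z}\Big\|\int e^{-ijs}v(s)\,ds\Big\|^2\le2\pi\|v\|_{(1)}^2.
\end{equation}
Hence, if $C$ is admissible for $e^{At}$ and $\omega$ exceeds the growth bound of $e^{At}$,
\begin{equation}\label{sq}
\sum_{j\in\Z}\Big(\|(\omega+ij-A)^{-1}x\|^2+\|C(\omega+ij-A)^{-1}x\|^2\Big)\lesssim\|x\|^2.
\end{equation}
Since $p\le2$, Minkowski's inequality gives
\begin{equation}\label{mink}
\Big(\sum_j\Big(\sum_k|a_{jk}|^p\Big)^{2/p}\Big)^{1/2}\le\Big(\sum_k\Big(\sum_j|a_{jk}|^2\Big)^{p/2}\Big)^{1/p}.
\end{equation}

Let $Z$ be a bounded finite-rank operator from a Hilbert space $H$ to a Banach space $\mathcal Y$. Its \emph{nuclear norm} $\|Z\|_*$ is the infimum of $\sum\|a_\nu\|\|b_\nu\|$ over the finite representations $Z=\sum\langle\cdot,a_\nu\rangle b_\nu$. For Hilbert $\mathcal Y$ this is the trace norm. We have $\|LZL'\|_*\le\|L\|\|Z\|_*\|L'\|$. The linear functionals bounded by $c\|Z\|_*$ are exactly the maps $Z\mapsto\tr(LZ)$ with $L\in\cL(\mathcal Y,H)$ and $\|L\|\le c$. To bound a seminorm by $c\|Z\|_*$, it suffices to check operators of rank one.

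\section{Well-posedness and robustness of observers}\label{wp}

\begin{definition}\label{defobs}
An \emph{observer} for \eqref{sys} consists of a generator $\cN$ on a Hilbert space $\cH$, an admissible control operator $\cK$ for $e^{\cN t}$ with input space $Y$, and operators $\cP\in\cL(X,\cH)$, $\cQ\in\cL(\cH,X)$ such that
\begin{equation}\label{lue}
\cP\A x=\tilde\cN\cP x+\cK\cC x\quad(x\in D(\A)),\qquad \cQ\cP=I.
\end{equation}
It has \emph{full order} if $\cP$ is invertible. It is \emph{$p$-robust} if $e^{\cN t}$ is bounded and
\begin{equation}\label{rob}
\sup_{t\ge0}\Big\|\int_0^te^{\cN(t-s)}\cK d(s)\,ds\Big\|\lesssim\|d\|_{(p)}.
\end{equation}
\end{definition}

The first identity in \eqref{lue} is equivalent to the statement that $z=\cP x$ is a mild solution of $\dot z=\cN z+\cK y$ along every trajectory with $u=0$. With control $u$ and noise $d$, the observer is
\[
\dot z=\cN z+\cK(y+d)+\cP\cB u,\qquad \hat x=\cQ z.
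\]
If $(x^u,y^u)$ is the response of \eqref{sys} from the zero state, its solution is understood as
\[
z(t)=e^{\cN t}z(0)+\int_0^te^{\cN(t-s)}\cK(y+d-y^u)(s)\,ds+\cP x^u(t).
\]
For bounded $\cB$ this is the usual mild solution. In all cases it is continuous in $t$, depends continuously on $z(0)$ and on $u,y,d\in L^2_{\rm loc}$, and satisfies
\begin{equation}\label{err}
x(t)-\hat x(t)=\cQ e^{\cN t}\big(\cP x(0)-z(0)\big)-\cQ\int_0^te^{\cN(t-s)}\cK d(s)\,ds.
\end{equation}
The error does not depend on $u$, so we take $u=0$ from now on. A full-order observer can be normalized to $\cP=\cQ=I$. It then realizes $\dot{\hat x}=\A\hat x+\cK(y-\cC\hat x)$ in the sense of \eqref{lue}.

Convergence is measured by
\[
E(t)=\cQ e^{\cN t}\cP,\qquad r(t)=\sup_{s\ge t}\|\cQ e^{\cN s}(1-\cN)^{-1}\cP\|.
\]
For a full-order observer, $r$ is the usual decay rate of classical solutions of the error equation. In general, if $x(0)\in D(\A)$, $d=0$ and $z(0)=(1-\tilde\cN)^{-1}\cK y(0)$, then \eqref{lue} and \eqref{err} give
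\begin{equation}\label{rate}
\|x(t)-\hat x(t)\|\le r(t)\,\|(1-\A)x(0)\|.
\end{equation}
For a $p$-robust observer, the map $\Phi v=\int_0^\infty e^{\cN s}\cK v(s)\,ds$ extends boundedly to all $v$ on $(0,\infty)$ with $\|v\|_{(p)}<\infty$. For $a\ge0$, ${\rm Re}\,\beta>0$ and $\eta\in Y$ it satisfies
\begin{equation}\label{phi}
e^{\cN a}\Phi v=\Phi\big(v(\cdot-a)\big),\qquad (\beta-\tilde\cN)^{-1}\cK\eta=\Phi(e^{-\beta\,\cdot}\eta).
\end{equation}

Our assumption makes no demand on convergence.
\begin{itemize}
\item[\Hp] System \eqref{sys} has a $p$-robust full-order observer.
\end{itemize}

\begin{proposition}\label{hyp}
Assumption \Hp\ holds for every $p\in[1,2]$ in each of the following cases:

(i) $e^{A_2t}$ is bounded and $(A_1,C_1)$ is exponentially detectable;

(ii) the four hypotheses of \cite[Theorem 6.1]{FWG} hold.

\noindent Moreover, $(\mathrm H_1)$ is necessary for the existence of a full-order observer that converges for all initial states.
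\end{proposition}

\begin{proof}
(i) Take
\[
\dot z_1=A_0z_1+B_1C_{2\Lambda}z_2-F_0y,\qquad \dot z_2=A_2z_2.
\]
By \eqref{inj} this is an observer with $\cP=I$. Admissibility gives $\|C_{2\Lambda}z_2\|_{L^2(k,k+1)}\lesssim\|z_2(0)\|$ for all $k\geq0$. Since $A_0$ is exponentially stable, the semigroup is bounded. Noise enters only the first equation, so \eqref{rob} holds.

(ii) Put $\xi=x_1+Sx_2$. By \eqref{syl}, classical trajectories satisfy
\[
\dot\xi=A_0\xi-F_0y,\qquad \dot x_2=(A_2+F_2C_{1\Lambda}S)x_2+F_2(y-C_{1\Lambda}\xi).
\]
This is a series connection of two exponentially stable well-posed systems with input $y$. It is therefore a $p$-robust observer with $\cP x=(\xi,x_2)$.

Finally, convergence of a full-order observer makes $e^{\cN t}$ bounded, by the uniform boundedness principle. Admissibility on unit intervals then gives \eqref{rob} for $p=1$.
\end{proof}

\section{Observability and recovery times}\label{obs}

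A \emph{packet} in $\mathbb I_j$ is a linear map $Z:\mathbb C^q\to D(\A)$, with $q$ arbitrary, together with a diagonal matrix $\Lambda$ whose entries lie in $\mathbb I_j$. Its residual is $\Delta=\A Z-iZ\Lambda$. For an integer $n\ge1$, define
\[
\cO_n:\mathbb C^q\to\ell^p_n(Y),\quad \cO_na=(\cC Ze^{ik\Lambda}a)_{0\le k<n},\qquad [Z]_n=\|\cO_n\|_*.
\]
The norms $\|Z\|_*$ and $\|\Delta\|_*$ refer to the norm of $X$.

\begin{definition}
The \emph{recovery time} $\tau_j$ is the least integer $n\ge1$ such that
\begin{equation}\label{test}
\|Z\|_*\le n\|\Delta\|_*+[Z]_n
\end{equation}
for all packets in $\mathbb I_j$. If there is no such integer, $\tau_j=\infty$.
\end{definition}

Recovery times depend only on $\A$, $\cC$ and $p$. For $q=1$, \eqref{test} is the Hautus inequality $\|x\|\le n\|(i\lambda-\A)x\|+n^{1/p}\|\cC x\|$.

\begin{lemma}\label{scale}
The sequence $[Z]_n$ is nondecreasing, and $[Z]_{ln}\ge l^{1/p}[Z]_n$ for integers $l,n\ge1$. Moreover, $n^{1/p}\|\cC Z\|_*\le[Z]_n\le n\|\cC Z\|_*$.
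\end{lemma}

\begin{proof}
Monotonicity follows by projecting onto the first coordinates. Let $\cO_{ln}=\sum\langle\cdot,a_\nu\rangle b_\nu$. Each of its $l$ blocks of length $n$ equals $\cO_n$ times a unitary matrix. H\"older's inequality therefore gives $l[Z]_n\le l^{1-1/p}\sum\|a_\nu\|\|b_\nu\|$, which proves the second claim. The last one follows from $[Z]_1=\|\cC Z\|_*$ and the triangle inequality.
\end{proof}

\begin{theorem}\label{hau}
Let $h_j$ be the largest number in $[0,1]$ such that
\[
h_j\|x\|\le\|(i\lambda-\A)x\|+\|\cC x\|\qquad(x\in D(\A),\ \lambda\in\mathbb I_j).
\]
Then $h_j^{-1}\le\tau_j\lesssim h_j^{-1-p/2}$, with an absolute constant. In particular, $\tau_j<\infty$ if and only if $h_j>0$.
\end{theorem}

\begin{proof}
The first inequality follows from the case $q=1$. For the second, let $h=h_j>0$, $n=\lceil3\pi/h\rceil$ and $\theta_l=2\pi l/n$. Given a packet, let $P_l$ be the spectral projection of $\Lambda$ for $[\theta_l-\pi/n,\theta_l+\pi/n)$. The indices with $P_l\ne0$ are distinct modulo $n$, and all sums below run over them.

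Let $\lambda$ be the point of $\mathbb I_j$ nearest to $\theta_l$. The map $x\mapsto((\A-i\lambda)x,\cC x)$ has a left inverse in $\cL(X\times Y,X)$ of norm at most $\sqrt2/h$. Also $\|(\Lambda-\lambda)P_l\|\le h/3$. Hence
\[
h\|ZP_l\|_*\le\sqrt2\Big(\|\Delta P_l\|_*+\frac h3\|ZP_l\|_*+\|\cC ZP_l\|_*\Big),
\]
so $h\|ZP_l\|_*\le3(\|\Delta P_l\|_*+\|\cC ZP_l\|_*)$.

Put $\mathcal F_l(y_k)=n^{-1/2}\sum_{k<n}e^{-ik\theta_l}y_k$. For operators of rank one, and hence in general, the Cauchy--Schwarz and Bessel inequalities give
\[
\sum_l\|\Delta P_l\|_*\le\sqrt n\,\|\Delta\|_*,\qquad \sum_l\|\mathcal F_l\cO_nP_l\|_*\le[Z]_n.
\]
Here we used $p\le2$. Since $|\sum_{k<n}e^{ik\theta}|\ge2n/\pi$ for $|\theta|\le\pi/n$, we have $\|\mathcal F_l\cO_nP_l\|_*\ge(2/\pi)\sqrt n\,\|\cC ZP_l\|_*$. Summing over $l$ yields
\[
\|Z\|_*\le n^{3/2}\|\Delta\|_*+n^{1/2}[Z]_n.
\]
By Lemma \ref{scale}, $\tau_j\le n\lceil n^{p/2}\rceil$.
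\end{proof}

This proof does not use the cascade structure. Remark \ref{sharp} shows that the exponent $1+p/2$ cannot be lowered.

\section{Observer with optimal convergence rate}\label{des}

Assume \Hp\ and that all $\tau_j$ are finite. Normalize the observer from \Hp\ to $\dot{\bar x}=A\bar x+Ly$ with $\cP=I$, and put $T(t)=e^{At}$. We add a correcting state:
\begin{equation}\label{new}
\left\{\begin{array}{l}
\dot{\bar x}=A\bar x+Ly,\\[1mm]
\dot z=Nz+Ky-WJ\bar x,\\[1mm]
\hat x=\bar x+D^{-1}\Pi(z-R\bar x).
\end{array}\right.
\end{equation}
The design depends on a small number $\eps\in(0,1/4]$ and has four steps.
\begin{itemize}
\item Choose a normal operator $N$ whose damping $W=-{\rm Re}\,N$ is at most $\eps/\tau_j$ in its $j$th block.
\item Define $J$ and $\Pi$ from the resolvent of $A$.
\item Solve $R\A=NR+K\cC-WJ$ for $R$ and $K$ together, with $R$ small.
\item Choose $D$ to cancel the part of the error that does not decay.
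\end{itemize}
The implicit constants in this section and in the Appendix are independent of $\eps$. We begin with the third step.

\begin{lemma}\label{gain}
Suppose that all $\tau_j$ are finite. Let $H=\bigoplus_{j\in\Z}H_j$ and $N=\bigoplus N_j$, where $N_j$ is a normal operator with spectrum in $[-\eps/\tau_j,0]+i\mathbb I_j$. Let $W=-{\rm Re}\,N$ and $J\in\cL(X,H)$. Then there exist $R\in\cL(X,H)$ and an admissible control operator $K$ for $e^{Nt}$ such that
\begin{equation}\label{bez}
R\A x=\tilde NRx+K\cC x-WJx\quad(x\in D(\A)),\qquad \|R\|\lesssim\eps\|J\|,
\end{equation}
and $(N,K)$ satisfies \eqref{rob}.
\end{lemma}

\begin{proof}
We may assume $\|J\|=1$. Write $J_j,W_j$ for the components of $J,W$.

\emph{Step 1: one block.} Put $\tau=\tau_j$. By rounding ${\rm Im}\,N_j$, choose a self-adjoint function $\Lambda$ of $N_j$, with finite spectrum in $\mathbb I_j$, such that $\|N_j-i\Lambda\|\le1/(2\tau)$. A bounded finite-rank operator $Z$ on $H_j$ with range in $D(\A)$ vanishes on the orthogonal complement of a finite-dimensional reducing subspace of $\Lambda$. It thus defines a packet, and \eqref{test} gives
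\[
|\tr(J_jZ)|\le\|Z\|_*\le2\big(\tau\|ZN_j-\A Z\|_*+\|\cO_\tau\|_*\big).
\]
So $(\tau(ZN_j-\A Z),\cO_\tau)\mapsto\tr(J_jZ)$ is a well-defined functional of norm at most $2$ for the sum of the nuclear norms. Extend it by the Hahn--Banach theorem. We obtain $R'\in\cL(X,H_j)$ and $(L_k)_{0\le k<\tau}\in\cL(\ell^p_\tau(Y),H_j)$, both of norm at most $2$, with
\[
\tr(J_jZ)=\tau\tr\big(R'(ZN_j-\A Z)\big)+\sum_{k<\tau}\tr(L_k\cC Ze^{ik\Lambda}).
\]
Taking $Z$ of rank one shows that
\[
J_j=\tau(N_jR'-R'\A)+K'\cC\ \mbox{ on }D(\A),\qquad K'=\sum_{k<\tau}e^{ik\Lambda}L_k.
\]
Put $R_j=\tau W_jR'$ and $K_j=W_jK'$. Since $W_j$ commutes with $N_j$,
\begin{equation}\label{bezj}
R_j\A=N_jR_j+K_j\cC-W_jJ_j,\qquad \|R_j\|,\ \|K_j\|\le2\eps.
\end{equation}

\emph{Step 2: summation of the $R_j$.} Let $\omega>0$ exceed the growth bound of $e^{\A t}$, and put $\xi_j=(\omega+ij-\A)^{-1}x$. By \eqref{bezj},
\[
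R_jx=(\omega+ij-N_j)R_j\xi_j+W_jJ_j\xi_j-K_j\cC\xi_j.
\]
As $\|N_j-ij\|\le2$, this gives $\|R_jx\|\lesssim\eps(\|\xi_j\|+\|\cC\xi_j\|)$. By \eqref{sq}, $R=(R_j)_j$ satisfies $\|R\|\lesssim\eps$. Since $\|(1-N_j)^{-1}\|\lesssim\br j^{-1}$, the operator $K=(K_j)_j$ is bounded from $Y$ to $[D(N^*)]'$. Thus \eqref{bez} holds.

\emph{Step 3: discrete noise.} If the sequence $\eta=(\eta_l)$ in $Y$ is supported in $0\le l<\tau$, then
\[
\Big\|\sum_le^{il\Lambda}K'\eta_l\Big\|=\Big\|\sum_{n=0}^{2\tau-2}e^{in\Lambda}\sum_{k<\tau}L_k\eta_{n-k}\Big\|\le4\tau\|\eta\|_{\ell^p}.
\]
The same bound holds for the partial sums in $l$. The operator $e^{N_j-i\Lambda}$ is a contraction within $1/(2\tau)$ of the identity. Summation by parts therefore gives $\|\sum_le^{lN_j}K'\eta_l\|\le8\tau\|\eta\|_{\ell^p}$.

Now split an arbitrary finitely supported sequence $(\eta_l)_{l\ge0}$ into blocks $\eta^{(b)}$ of length $\tau$. The spectral theorem gives $\|\tau W_je^{b\tau N_j}\|\le1/(1+b)$. Hence
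\begin{equation}\label{disc}
\Big\|\sum_{l\ge0}e^{lN_j}K_j\eta_l\Big\|\le8\sum_{b\ge0}\frac{\|\eta^{(b)}\|_{\ell^p}}{1+b}\lesssim\|\eta\|_{\ell^p}.
\end{equation}

\emph{Step 4: continuous noise.} For compactly supported $v\in L^2(0,\infty;Y)$, put $c_{jnl}=\int_0^1e^{ijs}s^nv(l+s)\,ds$. Expanding $e^{(N_j-ij)s}$, we find
\[
\int_0^\infty e^{N_js}K_jv(s)\,ds=\sum_{n\ge0}\frac{(N_j-ij)^n}{n!}\sum_{l\ge0}e^{lN_j}K_jc_{jnl}.
\]
By \eqref{bes}, $\sum_j\|c_{jnl}\|^2\le2\pi\|v\|^2_{L^2(l,l+1)}$. By \eqref{disc} and \eqref{mink}, the $\ell^2$ norm in $j$ of the left side is $\lesssim\sum_n(2^n/n!)\|v\|_{(p)}$. This proves admissibility and \eqref{rob}.
\end{proof}

We now specify $N$, $J$ and $\Pi$. Write $\zeta=-\sigma+i\lambda$, and put
\[
w_j=\frac{\eps}{\max(\tau_{j-1},\tau_j)},\qquad \alpha_j=\min(w_j,w_{j+1}).
\]
Define a complex measure $\mu_j$ by
\begin{equation}\label{mu}
\int f\,d\mu_j=\frac1{2\pi}\int_{\mathbb I_j}(1-|\lambda-j|)f(i\lambda-w_j)\,d\lambda
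+\frac1{2\pi i}\int_j^{j+1}\!\int_{w_{j+1}}^{w_j}f(i\lambda-\sigma)\,d\sigma\,d\lambda,
\end{equation}
where the inner integral is oriented. This is the average over $\theta\in[0,1]$ of $\frac1{2\pi i}\int f\,d\zeta$ along the polygonal path
\[
-w_j+i(j-1+\theta)\ \longrightarrow\ -w_j+i(j+\theta)\ \longrightarrow\ -w_{j+1}+i(j+\theta).
\]
For fixed $\theta$, consecutive paths join. On the support of $\mu_j$ we have $\lambda\in\mathbb I_j$ and $\alpha_j\le\sigma\le\eps/\tau_j$. Moreover, $|\mu_j|$ is dominated by the product of $d\lambda$ on $\mathbb I_j$ with a measure in $\sigma$ of mass at most $1$.

Let $H_j=L^2(|\mu_j|;X)$, and let $N_j$ be multiplication by $\zeta$. Then $W$ is multiplication by $\sigma$. With $\rho(\zeta)=(\sigma+i\lambda-A)^{-1}$, put
\[
(J_jx)(\zeta)=2\sqrt\sigma\,\rho(\zeta)x,\qquad \Pi z=\sum_j\int2\sqrt\sigma\,\rho(\zeta)z_j(\zeta)\,d\mu_j.
\]
Finally, put $\Omega_j=(1+ij-A)^{-1}$ and, for $k=0,1$,
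\begin{equation}\label{V}
\Theta(\zeta)=\rho(\zeta)+2\sigma\rho(\zeta)^2-(\zeta+1-A)^{-1},\qquad
V_k(t)=\sum_j\int\frac{e^{\zeta t}}{(1-\zeta)^k}\,\Theta(\zeta)\,d\mu_j.
\end{equation}
Lemma \ref{ker} in the Appendix shows that these series converge strongly and that
\begin{equation}\label{Vest}
\|V_k(t)x\|^2\lesssim\sum_j\br j^{-2k}e^{-2\alpha_jt}\|\Omega_jx\|^2,\qquad \lim_{\eps\to0}\|V_0(0)\|=0.
\end{equation}

\begin{lemma}\label{rep}
Let $\Psi(t)x=\int_0^te^{N(t-s)}WJT(s)x\,ds$. Then $\|J\|+\|\Pi\|+\|\Psi(t)\|\lesssim1$, and
\begin{equation}\label{repf}
\Pi\Psi(t)=(I+V_0(0))T(t)-e^{-t}T(t)-V_0(t).
\end{equation}
\end{lemma}

\begin{proof}
Since $T$ is bounded, Plancherel's theorem gives $\sigma\int_\R\|\rho(\zeta)x\|^2d\lambda\lesssim\|x\|^2$. By the resolvent identity $\rho=\Omega_j+(1+ij-\sigma-i\lambda)\rho\,\Omega_j$,
\begin{equation}\label{loc}
\sigma\int_{\mathbb I_j}\|\rho(\zeta)x\|^2d\lambda\lesssim\|\Omega_jx\|^2\qquad(0<\sigma\le1).
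\end{equation}
The same holds for the adjoints. Thus \eqref{sq}, applied to $A$ and $A^*$, bounds $J$ and $\Pi$.

Put $U_t(\zeta)x=\int_0^te^{\zeta(t-s)}T(s)x\,ds$. Then $(\Psi(t)x)_j(\zeta)=\sigma U_t(\zeta)(J_jx)(\zeta)$ and $\|\sigma U_t(\zeta)\|\le\sup_s\|T(s)\|$. This bounds $\Psi(t)$.

We have $(\zeta-A)U_t(\zeta)=e^{\zeta t}-T(t)$. Since $\rho(\zeta)(\zeta-A)=I-2\sigma\rho(\zeta)$ on $D(A)$, we also have $\Theta(\zeta)(\zeta-A)=(\zeta+1-A)^{-1}-4\sigma^2\rho(\zeta)^2$ there. Therefore
\begin{align*}
\Pi\Psi(t)x&=\sum_j\int4\sigma^2\rho(\zeta)^2U_t(\zeta)x\,d\mu_j\\
&=\sum_j\int(\zeta+1-A)^{-1}U_t(\zeta)x\,d\mu_j-V_0(t)x+V_0(0)T(t)x.
\end{align*}
For $x'\in X$, the function $f(\zeta)=\langle(\zeta+1-A)^{-1}U_t(\zeta)x,x'\rangle$ is holomorphic in ${\rm Re}\,\zeta>-1$. By the Riemann--Lebesgue lemma it tends to zero as $|\lambda|\to\infty$, uniformly for $0\le\sigma\le1/4$. On $i\R$ it is the inner product of two $L^2$ functions. Cauchy's theorem for the joined paths and Plancherel's theorem give
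\[
\lim_{n\to\infty}\sum_{|j|\le n}\int f\,d\mu_j=\frac1{2\pi}\int_\R f(i\lambda)\,d\lambda
=\int_0^t\langle T(t-s)x,e^{-s}T(s)^*x'\rangle\,ds.
\]
The last integral equals $(1-e^{-t})\langle T(t)x,x'\rangle$, which proves \eqref{repf}.
\end{proof}

Take $R$ and $K$ from Lemma \ref{gain}, and set $D=I+V_0(0)+\Pi R$. By \eqref{bez} and \eqref{Vest}, $\|D-I\|\le1/2$ for small $\eps$. This completes the design.

\begin{theorem}\label{main}
Let the sensor and the plant in \eqref{sys} be regular, and let $1\le p\le2$.

(i) Suppose that \Hp\ holds and all $\tau_j$ are finite. For every sufficiently small $\eps>0$, \eqref{new} is a $p$-robust observer. Without noise, its error tends to zero for all initial states. Moreover,
\begin{equation}\label{up}
\|E(t)\|\lesssim\sup_{j\in\Z}e^{-\eps t/\tau_j},\qquad r(t)\lesssim\sup_{j\in\Z}\frac{e^{-\eps t/\tau_j}}{\br j}.
\end{equation}

(ii) For every $p$-robust observer there exists $c>0$ such that, for all $j\in\Z$,
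\begin{equation}\label{down}
\sup_{s\ge t}\|E(s)\|\ge\frac14\quad\mbox{and}\quad r(t)\ge\frac1{4\br j}\qquad\mbox{whenever }1\le t\le c\tau_j.
\end{equation}
\end{theorem}

\begin{proof}
Proof of (i). On $\cH=X\times H$, system \eqref{new} has
\[
\cN=\begin{pmatrix}A&0\\-WJ&N\end{pmatrix},\quad \cK=\begin{pmatrix}L\\K\end{pmatrix},\quad
\cP=\begin{pmatrix}I\\R\end{pmatrix},\quad \cQ(\bar x,z)=\bar x+D^{-1}\Pi(z-R\bar x).
\]
As $WJ$ is bounded, $\cN$ is a generator and $\cK$ is admissible. The identities \eqref{lue} follow from \Hp\ and \eqref{bez}. The semigroup is $e^{\cN t}(x,z)=(T(t)x,\,e^{Nt}z-\Psi(t)x)$, which is bounded. By \eqref{repf} and the choice of $D$,
\begin{equation}\label{E}
\cQ e^{\cN t}(x,z)=D^{-1}\big[e^{-t}T(t)x+V_0(t)x+\Pi e^{Nt}z\big].
\end{equation}
We have $\|e^{N_jt}\|\le e^{-\alpha_jt}$ with $\alpha_j>0$. By \eqref{Vest}, \eqref{sq} and dominated convergence, \eqref{E} tends to zero. Taking $z=Rx$ gives $\|E(t)\|\lesssim\sup_je^{-\alpha_jt}$. Furthermore,
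\[
\cQ e^{\cN t}(1-\cN)^{-1}\cP=\int_0^\infty e^{-s}E(t+s)\,ds
=D^{-1}\big[e^{-t}T(t)(2-A)^{-1}+V_1(t)+\Pi e^{Nt}(1-N)^{-1}R\big],
\]
and its norm is $\lesssim\sup_j\br j^{-1}e^{-\alpha_jt}$. Since $\alpha_j=\eps/\tau_l$ for some $l$ with $|l-j|\le1$, we obtain \eqref{up}.

It remains to prove \eqref{rob}. Drive \eqref{new} from the zero state with an input $d$. Both $\bar x(t)$ and $\int_0^te^{N(t-s)}Kd(s)\,ds$ have norm $\lesssim\|d\|_{(p)}$, by \Hp\ and Lemma \ref{gain}. For the coupling term, the Cauchy--Schwarz inequality in $s$ and \eqref{loc} give
\begin{equation}\label{coup}
\Big\|\int_0^te^{N(t-s)}WJ\bar x(s)\,ds\Big\|^2\lesssim\sum_j\sup_{0<\sigma\le1}\int_0^t\sigma e^{-\sigma(t-s)}\|\Omega_j\bar x(s)\|^2ds.
\end{equation}
Put $d_j(s)=\int_0^\infty e^{-(1+ij)a}d(s+a)\,da$ for $s\in\R$. Let $\Phi$ be the map in \eqref{phi} for the pair $(A,L)$. Then $\bar x(s)=\Phi(d(s-\cdot))$. By \eqref{phi}, $\Omega_j\bar x(s)$ is the image under $\Phi$ of the function
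\[
b\mapsto\int_0^be^{-(1+ij)a}d(s-b+a)\,da=d_j(s-b)-e^{-(1+ij)b}d_j(s),\qquad b>0.
\]
Hence $\|\Omega_j\bar x(s)\|\lesssim\|d_j\|_{(p)}+\|d_j(s)\|$. As $\sigma\le1$ and $\|d_j\|_{L^2}\le\|d_j\|_{(p)}$, the right side of \eqref{coup} is $\lesssim\sum_j\|d_j\|_{(p)}^2$. By \eqref{bes},
\[
\Big(\sum_j\|d_j\|^2_{L^2(k,k+1)}\Big)^{1/2}\lesssim\sum_{l\ge0}e^{-l}\|d\|_{L^2(k+l,k+l+2)}.
\]
Now \eqref{mink} and Young's inequality give $\sum_j\|d_j\|^2_{(p)}\lesssim\|d\|^2_{(p)}$, as required.

Proof of (ii). Let $(\cN,\cK,\cP,\cQ)$ be any $p$-robust observer. Put $\beta=1+ij$ and $E_j(t)=\cQ e^{\cN t}(\beta-\cN)^{-1}\cP$. The Laplace formula and the resolvent identity give
\[
E_j(t)=\int_0^\infty e^{-\beta s}E(t+s)\,ds=E_0(t)-ij\int_0^\infty e^{-\beta s}E_0(t+s)\,ds.
\]
Consequently,
\begin{equation}\label{Ej}
\|E_j(t)\|\le\sup_{s\ge t}\|E(s)\|,\qquad \|E_j(t)\|\le\br j\,r(t).
\end{equation}
For a packet in $\mathbb I_j$, put
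\[
U=(\beta-\cN)^{-1}\cP Z,\qquad \Xi=(\beta-\tilde\cN)^{-1}(\cP\Delta-\cK\cC Z).
\]
By \eqref{lue}, $\cN U=iU\Lambda+\Xi$. Thus, for every integer $n\ge1$,
\begin{equation}\label{duh}
Z=\cQ U(\beta-i\Lambda)-\cQ\Xi,\qquad
\cQ Ue^{in\Lambda}=E_j(n)Z-\cQ\int_0^ne^{\cN(n-s)}\Xi e^{is\Lambda}ds.
\end{equation}
The term containing $\Delta$ in the integral has nuclear norm $\lesssim n\|\Delta\|_*$. The other term is, up to sign, $\int_0^1M_\theta\cO_ne^{i\theta\Lambda}d\theta$, where
\[
M_\theta(\eta_k)=\sum_{k<n}e^{\cN(n-k-\theta)}(\beta-\tilde\cN)^{-1}\cK\eta_k.
\]
By \eqref{phi} and Young's inequality, $M_\theta:\ell^p_n(Y)\to\cH$ is bounded uniformly in $j,n,\theta$. So this term has nuclear norm $\lesssim[Z]_n$. Also $\|\Xi\|_*\lesssim\|\Delta\|_*+[Z]_1$ and $\|\beta-i\Lambda\|\le2$. Hence \eqref{duh} yields
\[
\|Z\|_*\le2\|E_j(n)\|\,\|Z\|_*+\Gamma\big(n\|\Delta\|_*+[Z]_n\big),
\]
where $\Gamma\ge1$ depends only on the observer. Put $l=\lceil(2\Gamma)^p\rceil$. If $\|E_j(n)\|\le1/4$, Lemma \ref{scale} shows that $\tau_j\le ln$.

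Now let $1\le t\le\tau_j/(2l)$ and $n=\lceil t\rceil$. Then $ln<\tau_j$, so $\|E_j(n)\|>1/4$. Together with \eqref{Ej}, this proves \eqref{down}.
\end{proof}

\begin{corollary}\label{cor}
Assume \Hp, where $1\le p\le2$.

(i) Some $p$-robust observer has $\|E(t)\|\to0$ if and only if $\sup_j\tau_j<\infty$. In that case \eqref{new} converges exponentially.

(ii) Let $\varphi:[1,\infty)\to(0,\infty)$ decrease to zero, with $\varphi(2t)\gtrsim\varphi(t)$. Some $p$-robust observer has $r=O(\varphi)$ if and only if all $\tau_j$ are finite and
\begin{equation}\label{crit}
\inf_{j\in\Z}\br j\,\varphi(\tau_j)>0.
\end{equation}
In that case \eqref{new}, which does not depend on $\varphi$, has $r=O(\varphi)$.

(iii) If $h_j\gtrsim\br j^{-m}$ for some $m>0$, then \eqref{new} has $r(t)=O(t^{-2/((2+p)m)})$.
\end{corollary}

\begin{proof}
Assertion (i) follows from \eqref{down}, \eqref{E} and \eqref{Vest}. For (ii), suppose $r=O(\varphi)$. By \eqref{down}, each $\tau_j$ is finite. If $c\tau_j\ge1$, then $\varphi(\tau_j)\gtrsim\varphi(c\tau_j)\gtrsim\br j^{-1}$. Otherwise $\varphi(\tau_j)\ge\varphi(1/c)$. This proves \eqref{crit}. Conversely, there is $b>0$ with $\varphi(\tau)\lesssim(1+t/\tau)^b\varphi(t)$ for all $t,\tau\ge1$. Under \eqref{crit}, it follows that $\br j^{-1}e^{-\eps t/\tau_j}\lesssim\varphi(t)$, and \eqref{up} applies. Assertion (iii) follows from (ii) and Theorem \ref{hau}.
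\end{proof}

\begin{remark}
By Proposition \ref{hyp} and Corollary \ref{cor}, the cascades covered by \cite[Theorem 6.1]{FWG} satisfy \Hp\ and have bounded recovery times. Theorem \ref{main} needs neither a solution of \eqref{syl} nor a gain $F_2$, and it allows the recovery times to grow.
\end{remark}

\section{Full-order observer for conservative plants}\label{cons}

For a skew-adjoint plant, Lemma \ref{gain} can be combined with the transformation of \cite{FWG}, and no correcting state is needed.

\begin{theorem}\label{skew}
Let $A_2$ be skew-adjoint, let $F_0$ detect $(A_1,C_1)$ exponentially, and let all $\tau_j$ be finite. Let $W$ equal $\eps/\tau_j$ on the spectral subspace $H_j$ of $A_2$ for $i[j,j+1)$. For small $\eps>0$ there is a $p$-robust full-order observer with
\[
\cN={\rm diag}(A_0,\ A_2-W).
\]
It converges for all initial states and satisfies \eqref{up}. Hence it can replace \eqref{new} in Corollary \ref{cor}.
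\end{theorem}

\begin{proof}
By admissibility and the exponential stability of $A_0$,
\[
Sx_2=-\int_0^\infty e^{A_0s}B_1C_{2\Lambda}e^{-A_2s}x_2\,ds
\]
defines a bounded operator. Along a trajectory, $v=-Sx_2$ is a mild solution of $\dot v=A_0v+B_1C_{2\Lambda}x_2$. By \eqref{inj}, $\xi=x_1+Sx_2$ solves $\dot\xi=A_0\xi-F_0y$.

Apply Lemma \ref{gain} with $H=X_2$, $N=A_2-W$ and $Jx=x_2$. Adding $J\A=NJ+WJ$ to \eqref{bez} gives $(J+R)\A=\tilde N(J+R)+K\cC$. Thus the first identity in \eqref{lue} holds with
\[
\cP x=(x_1+Sx_2,\ x_2+Rx),\qquad \cK=(-F_0,K).
\]
Since $\|R\|\lesssim\eps$, the operator $\cP$ is invertible for small $\eps$. Put $\cQ=\cP^{-1}$. Robustness follows from Lemma \ref{gain} and the stability of $A_0$. Convergence and \eqref{up} follow from the spectral theorem, once $\eps$ is smaller than the decay exponent of $e^{A_0t}$.
\end{proof}

\section{Plants with low-pass sensor dynamics}\label{low}

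In this section the sensor is exponentially stable and its transfer function is $g(s)I$ with $g$ scalar. The plant has a bounded semigroup and satisfies
\begin{equation}\label{plant}
\|x_2\|\lesssim\|(i\lambda-A_2)x_2\|+\|C_2x_2\|\qquad(\lambda\in\R,\ x_2\in D(A_2)).
\end{equation}
This holds for exactly observable skew-adjoint plants \cite[Theorem 6.6.1]{TW}. It also holds for exponentially detectable plants. Indeed, if $(\cN,\cK,I,I)$ is an exponentially stable observer of the plant alone, then $x_2=(i\lambda-\tilde\cN)^{-1}[(i\lambda-A_2)x_2+\cK C_2x_2]$.

Here we can compare with a much larger class of estimators. A \emph{$p$-robust estimator with rate $\varphi$} is any family of maps $\mathcal E_t:L^2(0,t;Y)\to X$, $t\ge1$, linear or not, such that for some $\Gamma>0$
\begin{equation}\label{est}
\|x(t)-\mathcal E_t(y+d)\|\le\varphi(t)\|x(0)\|_{D(\A)}+\Gamma\|d\|_{(p)}
\end{equation}
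for all $t\ge1$, $x(0)\in D(\A)$ and $d\in L^2(0,t;Y)$. Each $p$-robust observer yields such an estimator with $\varphi(t)\lesssim r(t-1)$. To see this, start it at time $a$ from $(1-\tilde\cN)^{-1}\cK(y+d)(a)$, average the estimates over $a\in[0,1]$, and use \eqref{rob} and \eqref{rate}.

\begin{theorem}\label{filter}
Let $e^{A_2t}$ be bounded and let \eqref{plant} hold. Let the sensor be exponentially stable, with transfer function $gI$ and $|g(i\lambda)|\asymp\br\lambda^{-m}$ on $\R$, where $m>0$. For each $p\in[1,2]$ there is a $p$-robust observer with
\[
r(t)=O\big(t^{-1/(pm)}\big).
\]
It can be taken of full order if $A_2$ is skew-adjoint. If $\sigma(A_2)\cap i\R$ is unbounded, then no $p$-robust estimator has rate $o(t^{-1/(pm)})$.
\end{theorem}

\begin{proof}
For $x\in D(\A)$ and $(f_1,f_2)=(\A-i\lambda)x$, we have
\begin{equation}\label{col}
x_1=(i\lambda-\tilde A_1)^{-1}(B_1C_2x_2-f_1),\qquad
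\cC x=g(i\lambda)C_2x_2-C_1(i\lambda-A_1)^{-1}f_1.
\end{equation}
Let $M(\lambda)$ be any of $(i\lambda-A_1)^{-1}$, $(i\lambda-\tilde A_1)^{-1}B_1$ and $C_1(i\lambda-A_1)^{-1}$. Stability, admissibility and Cauchy's estimates show that $M$ and $M'$ are bounded on $\R$. Let $\Lambda={\rm diag}(\lambda_k)$ with $\lambda_k\in\mathbb I_j$. Multiplying the $k$th column of an operator $F$ on $\mathbb C^q$ by $M(\lambda_k)$ produces
\[
M(j-1)F+\int_{\mathbb I_j}M'(\lambda)F\,\mathbf 1_{(\lambda,\infty)}(\Lambda)\,d\lambda,
\]
whose nuclear norm is $\lesssim\|F\|_*$.

Apply \eqref{col} to the columns of a packet $Z=(Z_1,Z_2)$ in $\mathbb I_j$. Since $\|g(i\Lambda)^{-1}\|\lesssim\br j^m$, we obtain
\[
\|C_2Z_2\|_*\lesssim\br j^m\big(\|\cC Z\|_*+\|\Delta\|_*\big),\qquad
\|Z_1\|_*\lesssim\|C_2Z_2\|_*+\|\Delta\|_*.
\]
By \eqref{plant}, Theorem \ref{hau} and Lemma \ref{scale}, applied to $(A_2,C_2)$, the second bound also holds for $Z_2$. Hence $\|Z\|_*\lesssim\br j^m(\|\Delta\|_*+\|\cC Z\|_*)$, and Lemma \ref{scale} gives $\tau_j\lesssim\br j^{pm}$. The upper bounds now follow from Proposition \ref{hyp}, Corollary \ref{cor} and Theorem \ref{skew}.

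For the lower bound we use the standard device of letting the noise cancel the output. A point $i\lambda\in\sigma(A_2)$ lies on the boundary of the spectrum. So there are unit vectors $\phi_k\in D(A_2)$ with $(i\lambda-A_2)\phi_k\to0$. Admissibility gives $\limsup_k\|C_2\phi_k\|\lesssim1$. Put
\[
x^k=\big((i\lambda-\tilde A_1)^{-1}B_1C_2\phi_k,\ \phi_k\big)\in D(\A).
\]
Then $(i\lambda-\A)x^k\to0$, and for large $k$ we have $1\le\|x^k\|\lesssim1$ and $\|\cC x^k\|\lesssim\br\lambda^{-m}$. By Duhamel's formula, $e^{\A s}x^k-e^{i\lambda s}x^k\to0$ in the graph norm, uniformly for $s\in[0,t]$.

Inequality \eqref{est} implies $\mathcal E_t(0)=0$. Apply it with $x(0)=x^k$ and $d=-y$, and let $k\to\infty$. This gives
\[
1\lesssim\varphi(t)\br\lambda+\Gamma t^{1/p}\br\lambda^{-m}.
\]
Take $t=c\br\lambda^{pm}$ with a small fixed $c>0$. Then $\varphi(t)\gtrsim t^{-1/(pm)}$ along a sequence $t\to\infty$.
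\end{proof}

As a first example, let $\Omega\subset\R^n$ be a smooth bounded domain, and let $\Gamma_0\subset\partial\Omega$ satisfy the geometric control condition of \cite{BLR}, so that the Neumann trace is exactly observable. For an integer $m\ge1$, consider
\[
w_{tt}=\Delta w\ \mbox{ in }\Omega,\qquad w|_{\partial\Omega}=0,\qquad
(\partial_t+1)^my=\partial_\nu w|_{\Gamma_0}
\]
on $X=L^2(\Gamma_0)^m\times H^1_0(\Omega)\times L^2(\Omega)$. Here $g(s)=(1+s)^{-m}$. The optimal rate is $t^{-1/m}$ among stable observers, and $t^{-1/(2m)}$ among those that tolerate all noise of finite energy.

As a second example, consider a string measured through a heat equation on $(0,1)$:
\[
\left\{\begin{array}{lll}
w_{tt}=w_{xx},& w_x(0,t)=0,& w(1,t)=0,\\[1mm]
v_t=v_{xx},& v_x(0,t)=-w_t(0,t),& v(1,t)=0,\qquad y(t)=v(0,t).
\end{array}\right.
\]
The sensor is regular on $L^2(0,1)$, with $g(s)=\tanh(\sqrt s)/\sqrt s$. Thus $m=1/2$ and the optimal rate is $t^{-2/p}$. In both examples a full-order observer attains the optimal rate. In both, the lower bound shows that the hypotheses of \cite[Theorem 6.1]{FWG} cannot be met.

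\begin{remark}\label{sharp}
The exponent $1+p/2$ in Theorem \ref{hau} and the rate in Corollary \ref{cor}(iii) are sharp. Let the sensor be the unit delay, so $g(s)=e^{-s}$. Let $X_2$ have the orthonormal basis $\phi_{jl}$, $j\in\Z$, $0\le l<\br j$, and put
\[
A_2\phi_{jl}=i\omega_{jl}\phi_{jl},\qquad \omega_{jl}=j+\frac{2\pi l}{7\br j},\qquad C_2\phi_{jl}=\frac1{\br j},\qquad B_2=0.
\]
The sum of $|C_2\phi_{jl}|^2$ over any unit interval of frequencies is at most $2$. So $C_2$ is admissible, by the Carleson measure criterion \cite[Section 5.3]{TW}.

Fix $j$, put $n=\br j$, and let $\lambda\in\mathbb I_j$. Write $x_2=a\phi+x'$, where $\phi$ is a basis vector with frequency nearest to $\lambda$ and $x'\perp\phi$. All other frequencies are at distance $\gtrsim1/n$ from $\lambda$, and over them $\sum|C_2\phi_{kl}|^2/|\lambda-\omega_{kl}|^2\lesssim1$. With $f=(i\lambda-A_2)x_2$, it follows that
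\[
\|x'\|\lesssim n\|f\|,\qquad |C_2x'|\lesssim\|f\|,\qquad |a|\lesssim n(|C_2x_2|+\|f\|).
\]
Together with \eqref{col}, this gives $h_j\gtrsim1/n$.

Now take the packet whose columns are the eigenvectors of $\A$ with second components $\phi_{jl}$, $0\le l<n$. Then $\Delta=0$ and $\|Z\|_*\ge n$. The rows $\cC Ze^{ik\Lambda}$ have norm $n^{-1/2}$ and are $7n$-periodic in $k$ up to unimodular factors. Grouping them by residue gives $[Z]_{7nb}\le7\sqrt n\,b^{1/p}$. So \eqref{test} at time $7nb$ forces $b\ge(\sqrt n/7)^p$, and $\tau_j\gtrsim\br j^{1+p/2}$. By \eqref{down}, no $p$-robust observer has $r(t)=o(t^{-2/(2+p)})$.
\end{remark}

\section{Conclusions}\label{end}

Under \Hp, the recovery times decide which polynomial and logarithmic rates a $p$-robust observer of \eqref{sys} can attain, and whether it can converge exponentially. This extends the observer theorem of \cite{FWG} to cascades that have no exponential observer. For the low-pass sensors of Theorem \ref{filter}, it gives the exact trade-off $t^{-1/(pm)}$ between speed and noise tolerance.

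The result has three limitations. The gain $K$ comes from the Hahn--Banach theorem and is not given in closed form. A full-order optimal observer is obtained only for skew-adjoint plants, and we do not claim that its gain forms a regular triple with $(\A,\cC)$. Noise classes with $p>2$ are not treated.

\appendix
\section{Appendix}

\begin{lemma}\label{ker}
The series in \eqref{V} converge strongly, and \eqref{Vest} holds. The first estimate in \eqref{Vest} also holds for all partial sums.
\end{lemma}

\begin{proof}
Let $f_j\in W^{2,1}(0,\infty)$ with $f_j(0)=0$, and put $G_jx=\int_0^\infty e^{-ijs}f_j(s)T(s)x\,ds$. For $x\in D(A^2)$, two integrations by parts give
\[
G_j(1+ij-A)^2x=f_j'(0)x+\int_0^\infty e^{-ijs}(f_j+2f_j'+f_j'')(s)T(s)x\,ds.
\]
Thus $G_j=\Omega_jG_j'\Omega_j$ for an operator $G_j'$ with $\|G_j'\|\lesssim\|f_j\|_{W^{2,1}}$. Pair with a vector, and apply the Cauchy--Schwarz inequality and \eqref{sq} for $A^*$. For any finite set of indices this gives
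\begin{equation}\label{ao}
\Big\|\sum_jG_jx\Big\|^2\lesssim\sum_j\|f_j\|^2_{W^{2,1}}\|\Omega_jx\|^2.
\end{equation}
In particular, $\sum_jG_j$ converges strongly if the norms $\|f_j\|_{W^{2,1}}$ are bounded.

We have
\[
\Theta(\zeta)x=\int_0^\infty e^{-i\lambda s}a_\sigma(s)T(s)x\,ds,\qquad
a_\sigma(s)=(1+2\sigma s)e^{-\sigma s}-e^{-(1-\sigma)s}.
\]
Here $a_\sigma(0)=0$, and $|a_\sigma^{(l)}(s)|\lesssim e^{-\sigma s/2}$ for $l\le2$ and $0\le\sigma\le1/4$. The $j$th term of $V_k(t)$ is therefore $G_j$ with
\[
f_j(s)=\int(1-\zeta)^{-k}e^{\zeta t}e^{-i(\lambda-j)s}a_\sigma(s)\,d\mu_j.
\]
Differentiating at most twice in $s$ produces the amplitudes $(1-\zeta)^{-k}(\lambda-j)^l$, $l\le2$. For fixed $\sigma$, their $C^2(\mathbb I_j)$ norms in $\lambda$ are $\lesssim\br j^{-k}$. Integrate by parts in $\lambda$, twice in the first term of \eqref{mu} and once in the second. In the first term, the weight vanishes at both ends and its derivative has bounded variation. We obtain, for $l\le2$,
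\begin{equation}\label{fj}
|f_j^{(l)}(s)|\lesssim\br j^{-k}e^{-\alpha_jt}\Big(\br{t-s}^{-2}+\br{t-s}^{-1}\int_0^\eps e^{-\sigma s/2}d\sigma\Big).
\end{equation}
The last integral is at most $\min(\eps,2/s)$. By the Cauchy--Schwarz inequality, the second term in the parentheses has $L^1$ norm $\lesssim\sqrt\eps$. Hence $\|f_j\|_{W^{2,1}}\lesssim\br j^{-k}e^{-\alpha_jt}$, and \eqref{ao} proves the convergence and the first estimate.

Now let $t=k=0$. The first term of \eqref{mu} contributes $\kappa a_{w_j}$ to $f_j$, where $\kappa(s)=(1-\cos s)/(\pi s^2)$. The second contributes a function of $W^{2,1}$ norm $\lesssim\sqrt\eps$, as in \eqref{fj}. Put $f=\kappa a_0$. Since $\kappa,\kappa',\kappa''$ are integrable and $w_j\le\eps$, dominated convergence gives $\sup_j\|f_j-f\|_{W^{2,1}}\to0$ as $\eps\to0$. By \eqref{ao} and \eqref{sq}, $V_0(0)$ converges in norm to the operator
\[
x\mapsto\sum_j\int_0^\infty e^{-ijs}f(s)T(s)x\,ds.
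\]
The function $f(s)T(s)x$, extended by zero to $s<0$, is continuous, is $O(\br s^{-2})$, and vanishes on $2\pi\Z$. Its $2\pi$-periodization is thus continuous and vanishes at $0$. The displayed series converges by \eqref{ao}, and it is $2\pi$ times the Fourier series of this periodization at $0$. By Fej\'er's theorem its sum is zero.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ABMS} E.~M. Ait Benhassi, S. Boulite, L. Maniar and R. Schnaubelt, Polynomial internal and external stability of well-posed linear systems, in \emph{Operator Semigroups Meet Complex Analysis, Harmonic Analysis and Mathematical Physics}, Birkh\"auser, 2015.

\bibitem{BLR} C. Bardos, G. Lebeau and J. Rauch, Sharp sufficient conditions for the observation, control, and stabilization of waves from the boundary, \emph{SIAM J. Control Optim.} 30 (1992), 1024--1065.

\bibitem{BT} A. Borichev and Y. Tomilov, Optimal polynomial decay of functions and operator semigroups, \emph{Math. Ann.} 347 (2010), 455--478.

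\bibitem{CPSST} R. Chill, L. Paunonen, D. Seifert, R. Stahn and Y. Tomilov, Non-uniform stability of damped contraction semigroups, \emph{Anal. PDE} 16 (2023), 1089--1132.

\bibitem{CL} J.-M. Coron and Q. L\"u, Local rapid stabilization for a Korteweg--de Vries equation with a Neumann boundary control on the right, \emph{J. Math. Pures Appl.} 102 (2014), 1080--1120.

\bibitem{DLM} L. Davron, P. Lissy and S. Marx, Control and stabilization of cascade coupled systems: application to a 1-d heat and wave coupled system, arXiv:2603.09829, 2026.

\bibitem{FWG} H. Feng, X.-H. Wu and B.-Z. Guo, Dynamics compensation in observation of abstract linear systems, arXiv:2009.01643, 2020.

\bibitem{Gom} A.~M. Gomilko, Conditions on the generator of a uniformly bounded $C_0$-semigroup, \emph{Funct. Anal. Appl.} 33 (1999), 294--296.

\bibitem{Krs} M. Krstic, \emph{Delay Compensation for Nonlinear, Adaptive, and PDE Systems}, Birkh\"auser, 2009.

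\bibitem{Lue} D.~G. Luenberger, Observing the state of a linear system, \emph{IEEE Trans. Mil. Electron.} 8 (1964), 74--80.

\bibitem{Mil} L. Miller, Resolvent conditions for the control of unitary groups and their approximations, \emph{J. Spectr. Theory} 2 (2012), 1--55.

\bibitem{Nat} V. Natarajan, Compensating PDE actuator and sensor dynamics using Sylvester equation, \emph{Automatica} 123 (2021), 109362.

\bibitem{Pau} L. Paunonen, Robust controllers for regular linear systems with infinite-dimensional exosystems, \emph{SIAM J. Control Optim.} 55 (2017), 1567--1597.

\bibitem{RSS} J. Rozendaal, D. Seifert and R. Stahn, Optimal rates of decay for operator semigroups on Hilbert spaces, \emph{Adv. Math.} 346 (2019), 359--388.

\bibitem{TW} M. Tucsnak and G. Weiss, \emph{Observation and Control for Operator Semigroups}, Birkh\"auser, 2009.

\bibitem{Wei} G. Weiss, Regular linear systems with feedback, \emph{Math. Control Signals Systems} 7 (1994), 23--57.

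\bibitem{ZT} A. Zuyev and E. Tr\'elat, Polynomial turnpike property for a class of infinite-dimensional oscillating systems, arXiv:2603.02067, 2026.

\end{thebibliography}
\end{document}
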